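# Prediction Alignment beyond K-FAC: An Optimal Approximation Scheme for LoRA Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

How closely LoRA reproduces the predictions of full fine-tuning depends on its initialization. Zheng and Proutiere found the best initialization for one layer and the squared loss, assuming that the Gauss–Newton matrix is exactly a Kronecker product. We assume only that the curvature is within an arbitrary factor $\kappa$ of a layerwise Kronecker model along low-rank directions. We also allow general convex losses and several interacting layers, of LoRA ranks $r_1,\dots,r_p$. With no increase in rank, we compute an initialization whose alignment error is within a factor $1+\epsilon$ of the optimum. Up to logarithmic factors, this takes $\exp(O((\kappa-1)\sum_\ell r_\ell^2/\epsilon))$ gradient evaluations, whatever the widths and the sample size. At $\kappa=1$ we recover the earlier exact solution. A lower bound shows that the exponent is optimal among black-box algorithms, jointly in $\kappa$, $\epsilon$ and the ranks.

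## 1 Introduction

Low-rank adaptation (LoRA) [1] trains two thin factors in place of each weight matrix of a pretrained model. Their initial values decide which updates are within reach, and several methods choose them from the loss gradient [2, 3]. Zheng and Proutiere [4] proposed to judge an initialization by the distance between the final predictions of LoRA and of full fine-tuning. Their main theorem solves this *prediction alignment problem* in the Neural Tangent Kernel (NTK) regime. The smallest distance at rank $r$ is $(\sum_{i>2r}s_i^2(F))^{1/2}$, where $F$ is a whitened gradient, and the leading singular vectors of $F$ attain it.

That theorem treats the K-FAC approximation [5] of the curvature as an identity, and it concerns one layer in isolation. If the identity fails by any amount, the prescribed initialization can miss the optimum by an infinite factor (Proposition 4.3). This leads to the question we study: *Can prediction alignment still be solved, at the prescribed rank, when K-FAC is only an approximation, and what does the approximation error cost?*

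We measure this error by a condition number $\kappa\ge1$, which equals $1$ when K-FAC is exact. Our contributions are the following.

(a) For every $\kappa$, we solve the alignment problem to within a factor $1+\epsilon$ with no extra rank (Theorem 4.4). The result covers convex losses and the joint adaptation of several layers, including the curvature between layers. It assumes nothing about the rank or the spectral gaps of the full fine-tuning update. A corollary gives an additive guarantee for the exact cross-entropy loss, with no Kronecker assumption.

(b) We prove a matching lower bound (Theorem 4.6). For small $\epsilon$, the number of gradient evaluations that is necessary and sufficient is
$$\exp\Big(\Theta\Big(\frac{\kappa-1}{\epsilon}\sum_{\ell}r_\ell^2\Big)\Big),$$
up to logarithmic factors. Moreover, truncating the full fine-tuning update achieves the factor $\kappa$, while every smaller constant factor requires $\exp(\Omega(r^2))$ evaluations.

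(c) For the squared loss with an explicit Jacobian, we show that the problem is NP-hard for every $\kappa>1$, already at $r=1$. Under Gap-ETH, the exponential dependence on $\kappa$ is also necessary there (Proposition 4.7).

**Notation.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $\|\cdot\|_{\rm op}$ for the operator norm. The singular values of $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, and $\Pi_M$ is the orthogonal projection onto its column space. A family $(M_\ell)_{\ell\le p}$ with one matrix per layer is identified with the block-diagonal matrix $M=\operatorname{Diag}(M_\ell)$. Products and singular value decompositions (SVDs) of such matrices are taken block by block.

## 2 Related work

**Low-rank adaptation.** LoRA-GA [2] and LoRA-One [3] take the adapters from an SVD of the gradient. CG-LoRA [4], the starting point of this paper, first whitens the gradient by the K-FAC factors. Liu and Ghezelbash [6] study intermediate amounts of whitening empirically. TaRA [7], the construction of Ye et al. [8] and NG-LoRA [9] derive optimal low-rank adapters for related quadratic objectives. Each of these optimality results puts a Kronecker product in place of the curvature and applies the Eckart–Young theorem. We compare against the optimum for the true curvature of the linearized model.

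**Rank-constrained optimization.** Our problem reduces to minimizing a convex function of restricted condition number $\kappa$ over matrices of rank $k$. For general $\kappa$, greedy and thresholding methods [10, 11] compete with the optimum by enlarging the rank. Axiotis and Sviridenko [12] need rank $O(k(\kappa+\log(1/\epsilon)))$ to reduce the initial gap by a factor $\epsilon$. Global optimality at rank $k$ is known for small $\kappa$ and a nearly low-rank unconstrained minimizer [13, 14, 15].

Weighted low-rank approximation is a special case, and it is NP-hard [16]. The approximation schemes of Razenshteyn, Song and Woodruff [17] keep the rank but need a weight matrix of low rank or with few distinct columns. Those of [18, 19] enlarge the rank or relax the form of the output. We know of no published relative-error scheme at rank $k$ for general objectives and arbitrary $\kappa$ that is polynomial in the dimension.

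Several of our tools are borrowed. The division of $2r$ singular directions between the adapters comes from [2, 4]. Lemma B.1 is a version of a distance bound of Tong, Ma and Chi [20], which builds on [21]. Our last step is singular value projection [13]. Following a sequence of lucky random moves towards an unknown optimum is an idea from subspace approximation [22]. The lower bounds hide a local perturbation, in the manner of Nemirovski and Yudin [23].

## 3 Model and objective

### 3.1 Parameter-efficient fine-tuning

We adapt $p$ layers of a model with pretrained weights $W_0$, on $n$ inputs $X$ with labels $Y$. Let $f(W_0;X)\in\mathbb R^{nC}$ be the pretrained outputs. Let $J$ be their Jacobian with respect to all $p$ layers, viewed as a linear map on block-diagonal updates. In the NTK regime, the loss of an update is
$$\mathcal L(\Delta W)=\mathcal L_n\big(f(W_0;X)+J\Delta W\big),$$
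where $\mathcal L_n\ge0$ is convex and differentiable. We assume $\mathcal L(0)>0$. Full fine-tuning reaches the value $\mathcal L^\star=\inf\mathcal L$.

An initialization $(A_0,B_0)$ has, in layer $\ell$, a block of $A_0$ with $r_\ell\ge1$ rows and a block of $B_0$ with $r_\ell$ columns. As in [4], LoRA minimizes $\mathcal L$ over the linear space
$$\mathcal T(A_0,B_0)=\{B_0\Delta A+\Delta BA_0\},$$
where $\Delta A$ and $\Delta B$ have the shapes of $A_0$ and $B_0$. The LoRA scaling factor does not affect this space.

### 3.2 Objective: the prediction alignment problem

The alignment error and its optimal value are
$$\mathcal E(A_0,B_0)=\inf_{\Delta W\in\mathcal T(A_0,B_0)}\mathcal L(\Delta W)-\mathcal L^\star,\qquad \mathcal E^\star=\inf_{A_0,B_0}\mathcal E(A_0,B_0).$$

This is a discrepancy between predictions. Suppose that full fine-tuning and LoRA attain their infima, with outputs $\hat f$ and $\hat f_{A_0,B_0}$. Since $\nabla\mathcal L_n(\hat f)$ is orthogonal to the range of $J$, the error $\mathcal E$ is the Bregman divergence of $\mathcal L_n$ between these outputs. For the squared loss,
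$$\mathcal E(A_0,B_0)=\tfrac12\|\hat f-\hat f_{A_0,B_0}\|^2,$$
which is half the square of the objective of [4]. For cross-entropy, $\mathcal E$ is the sum over the inputs of the Kullback–Leibler divergences between the two predictive distributions.

## 4 Solving the Prediction Alignment Problem beyond K-FAC

### 4.1 Whitened coordinates

Let $S=U_SD_SU_S^\top$ and $T=U_TD_TU_T^\top$ be thin SVDs of block-diagonal positive semidefinite matrices with nonzero blocks, such that
$$J\Delta W=J(\Pi_T\Delta W\Pi_S)\quad\text{for all }\Delta W.\tag{1}$$
Any invertible $S,T$ satisfy (1). Without weight sharing, so do the K-FAC factors $S_\ell=\frac1n\sum_ih_ih_i^\top$ and $T_\ell=\sum_i\delta_i\delta_i^\top$, where $h_i$ and $\delta_i$ are the inputs and pre-activation derivatives of the layer. Define
$$\mathcal U(M)=U_TD_T^{-1/2}MD_S^{-1/2}U_S^\top,\qquad g(M)=\mathcal L(\mathcal U(M))-\mathcal L^\star\ge0.$$
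The whitened gradient of [4] is $F=\nabla g(0)$.

Let $k_\ell=\min(2r_\ell,\operatorname{rank}S_\ell,\operatorname{rank}T_\ell)$. For an integer $\tau\ge1$, let $\mathcal M_\tau$ be the set of $M$ with $\operatorname{rank}M_\ell\le\tau k_\ell$ for all $\ell$. Let $[M]_\tau$ be a nearest point to $M$ in $\mathcal M_\tau$, obtained by truncating the SVD of each block.

For $M\in\mathcal M_1$, define $(A_0,B_0)=\operatorname{Split}(M)$ in each layer from the SVD $\sum_is_iu_iv_i^\top$ of the corresponding block:
$$B_0=U_TD_T^{-1/2}(u_1\cdots u_{r_\ell}),\qquad A_0^\top=U_SD_S^{-1/2}(v_{r_\ell+1}\cdots v_{2r_\ell}).$$
Missing singular vectors are replaced by zero.

**Proposition 4.1.** *We have $\mathcal E^\star=\inf_{\mathcal M_1}g$, and $\mathcal E(\operatorname{Split}(M))\le g(M)$ for all $M\in\mathcal M_1$.*

### 4.2 The approximate K-FAC design

**Assumption 4.2** (with parameters $\kappa\ge1$ and $\tau\ge2$). For every $M$,
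$$g(M+H)-g(M)-\langle\nabla g(M),H\rangle\ \ge\ \tfrac12\|H\|^2\quad\text{for all }H\in\mathcal M_2,\tag{2}$$
$$g(M+H)-g(M)-\langle\nabla g(M),H\rangle\ \le\ \tfrac\kappa2\|H\|^2\quad\text{for all }H\in\mathcal M_\tau.\tag{3}$$
We call an instance *$\kappa$-regular* if both inequalities hold for all $H$.

The constant in (2) is a normalization of $T$. For the squared loss, $\kappa$-regularity reads
$$\operatorname{Diag}(S_\ell\otimes T_\ell)\preceq J^\top J\preceq\kappa\operatorname{Diag}(S_\ell\otimes T_\ell),$$
so the assumption of [4] is the case $p=1$, $\kappa=1$. Assumption 4.2 is weaker than regularity because it involves only low-rank directions. In particular, it does not require $J\circ\mathcal U$ to be injective.

We first record what a single SVD achieves when $\kappa>1$.

**Proposition 4.3.** *(i) For every $\kappa>1$, there is a $\kappa$-regular squared-loss instance with $p=r_1=1$, and with $S,T$ proportional to its K-FAC factors, such that $\mathcal E^\star=0$ while the initialization of [4] has $\mathcal E>0$.*

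*(ii) On a $\kappa$-regular instance, let $\bar M$ minimize $g$. Then $\mathcal E(\operatorname{Split}([\bar M]_1))\le\kappa\,\mathcal E^\star$.*

### 4.3 Near-optimal initialization

An *evaluation* is one computation of $\mathcal L$ and $\nabla\mathcal L$ at a point. It needs one product with $J$ and one with $J^\top$.

**Theorem 4.4.** *There is a universal constant $c_0$ with the following property. Let $\epsilon\in(0,1]$, $\beta\in(0,1)$ and an integer $m\ge1$ be given. Suppose that Assumption 4.2 holds with $\tau=2+\lceil512(\kappa-1)/\epsilon\rceil$.*

*(i) With probability at least $1-\beta$, Algorithm 3 returns an initialization with the prescribed ranks $r_1,\dots,r_p$ such that*
$$\mathcal E(A_0,B_0)\le\max\big\{(1+\epsilon)\,\mathcal E^\star,\ 2^{-m}\mathcal L(0)\big\}.$$

*(ii) The number of evaluations is at most*
$$c_0\,m\log\frac{2m}\beta\cdot\exp\Big(c_0\,\frac{\kappa-1}\epsilon\sum_{\ell=1}^pr_\ell^2\Big).$$
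*Each is accompanied by $O(1)$ SVDs and matrix products per layer.*

*(iii) If $\kappa=1$, the first trial of the algorithm computes $[-F]_1$, and $\mathcal E(\operatorname{Split}([-F]_1))=\mathcal E^\star$.*

When $\mathcal E^\star>0$, the guarantee is purely multiplicative once $m\ge\log_2(\mathcal L(0)/\mathcal E^\star)$. Under the hypotheses of [4], $g(M)=\frac12\|M+F\|^2$. Part (iii) then gives $2\mathcal E^\star=\sum_{i>2r}s_i^2(F)$, attained by the initialization of their main theorem.

**Remark 4.5.** The proof works for arbitrary ranks $k_\ell$. With $r_\ell$ in place of $2r_\ell$, it minimizes the loss over exact products $BA$ to the same accuracy. It also solves rank allocation. A budget $\sum_\ell r_\ell\le\bar r$ admits at most $2^{\bar r}$ rank profiles, and if the assumption holds for each, we can run the algorithm on all of them and keep the best result.

### 4.4 Optimality of the cost

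A *black-box algorithm* knows $J,S,T$ and $\kappa$, and accesses the loss through evaluations at points of any rank. It may be randomized and adaptive. It *achieves the factor $\alpha$* on a class of instances if, on each of them, its output satisfies $\mathcal E\le\alpha\mathcal E^\star$ with probability at least $1/2$.

**Theorem 4.6.** *(i) There is a universal $c_1>0$ with the following property. Let $\kappa>1$, $0<\epsilon\le c_1\min(1,\kappa-1)$ and $r_1,\dots,r_p$ be arbitrary. A black-box algorithm achieving the factor $1+\epsilon$ on the $\kappa$-regular instances with $\mathcal L(0)\le3\mathcal E^\star$ needs, in the worst case, at least*
$$\exp\Big(c_1\,\frac{\kappa-1}\epsilon\sum_{\ell=1}^pr_\ell^2\Big)$$
*evaluations.*

*(ii) Let $p=1$ and $1\le\alpha<\kappa$. There is $c(\alpha,\kappa)>0$ such that, for all large $r$, achieving the factor $\alpha$ on the $\kappa$-regular instances needs at least $\exp(c(\alpha,\kappa)r^2)$ evaluations.*

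On the instances of part (i), Theorem 4.4 applies with $m=2$. The two bounds therefore agree up to the constant in the exponent. Part (ii) shows that the factor $\kappa$ of Proposition 4.3 is a sharp threshold, since gradient descent approximates $\bar M$ at a linear rate independent of $r$.

The hard losses in Theorem 4.6 are not quadratic. For the squared loss we prove computational lower bounds.

**Proposition 4.7.** *Consider $\kappa$-regular squared-loss instances with $p=r_1=1$, $S=T=I$ and explicit rational data.*

*(i) For each fixed $\kappa>1$, no algorithm achieves the factor $1+\epsilon$ in time polynomial in the input size and $1/\epsilon$, unless $\mathrm P=\mathrm{NP}$.*

*(ii) Under Gap-ETH, there is $\epsilon_0>0$ such that no algorithm achieves the factor $1+\epsilon_0$ in time $2^{o(\kappa)}$ times a polynomial in the input size.*

For randomized algorithms, the same holds under the randomized versions of these hypotheses.

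## 5 The algorithm

### 5.1 Design choices

Descent on the loss can stop at a poor local minimum. We instead make random moves, each of which has a constant probability of approaching an unknown optimum. Two choices keep the number of required moves small.

First, we multiply the noise by the normalized, truncated whitened gradient
$$\Gamma(M)=\frac{[\nabla g(M)]_\tau}{\|[\nabla g(M)]_\tau\|},$$
with $\Gamma(M)=0$ if the gradient vanishes. By convexity, $\Gamma(M)$ is correlated with the displacement from the optimum whenever $M$ is far from optimal. This removes the dependence on the widths.

Second, we write $M=LK^{-1}R^\top$ and move only $L$ and $R$. The diagonal matrix $K$ holds the starting singular values, raised by an amount proportional to the search radius. This removes the dependence on the singular values of the optimum.

### 5.2 Algorithm

Set
$$\epsilon'=\epsilon/4,\qquad \nu=\sum_\ell k_\ell^2,\qquad N=\operatorname{Diag}\big(\sqrt{k_\ell}\,I_{k_\ell}\big),$$
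so that $\|N\|^2=\nu\le4\sum_\ell r_\ell^2$.

**Algorithm 1: $\operatorname{Walk}(M,\rho,\theta)$**, for $M\in\mathcal M_1$ and $\rho,\theta>0$.

1. Write $M=U\Sigma V^\top$, where block $\ell$ of $U$ and of $V$ has $k_\ell$ orthonormal columns and $\Sigma$ is diagonal and nonnegative. Set $K=\Sigma+\rho N/\sqrt\nu$ and $(L,R)=(UK,VK)$.
2. Set $s=\theta/(440\sqrt\nu)$ and $t=\lceil8\cdot10^4\,\nu\rho^2/\theta^2\rceil$. Draw $i$ uniformly from $\{0,\dots,t-1\}$.
3. Repeat $i$ times: compute $\Gamma=\Gamma(LK^{-1}R^\top)$ and update
$$L\leftarrow L+s\,\Gamma\,\Omega N^{-1},\qquad R\leftarrow R+s\,\Gamma^\top\Omega'N^{-1}.$$
Here $\Omega,\Omega'$ are fresh block-diagonal matrices with the shapes of $R,L$, whose blocks have independent standard Gaussian entries.
4. Return $LK^{-1}R^\top$.

Given $b>0$, define
$$\rho_j^2=8b\,4^{-j},\qquad a_j=\epsilon'b+\frac{\rho_j^2}{16},\qquad\theta_j=\frac{a_j}{4\sqrt{\kappa b}}.$$
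Let $q$ be the least $j\ge0$ with $(\kappa-1)\rho_j^2\le2\epsilon'b$. Let $t_j$ be the value of $t$ for $(\rho_j,\theta_j)$, and let $\bar t=\sum_{j<q}t_j$. Neither $q$ nor $\bar t$ depends on $b$.

**Algorithm 2: $\operatorname{Trial}(M,b)$.**

1. Set $M^{(0)}=M$ and $M^{(j+1)}=\operatorname{Walk}(M^{(j)},\rho_j,\theta_j)$ for $0\le j<q$.
2. Set $M^{(q+1)}=[M^{(q)}-\nabla g(M^{(q)})/\kappa]_1$.
3. Return the matrix of smallest loss among $M^{(0)},\dots,M^{(q+1)}$.

**Algorithm 3.**

1. Set $M=0$.
2. For $i=0,\dots,m-1$, replace $M$ by the best of $\lceil20^{\bar t}\log(2m/\beta)\rceil$ independent runs of $\operatorname{Trial}(M,2^{-i}\mathcal L(0))$.
3. Return $\operatorname{Split}(M)$.

The algorithm uses only gradients of $g$ and comparisons of its values. It does not need $\mathcal L^\star$, and it never forms $J^\top J$.

## 6 Conclusion

Exact Kronecker structure gives prediction alignment a closed-form solution. With approximate structure, the problem can still be solved to any relative accuracy at the prescribed ranks, and we determined the black-box cost of doing so.

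Our contribution is theoretical. The constants are large, we count exact arithmetic operations and SVDs, and we do not propose the algorithm as a practical replacement for CG-LoRA. For the squared loss with an explicit Jacobian, the optimal dependence on $\epsilon$ and the ranks remains open. So does the extension beyond the NTK regime.

## References

[1] E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.

[2] S. Wang, L. Yu, J. Li. LoRA-GA: Low-rank adaptation with gradient approximation. NeurIPS, 2024.

[3] Y. Zhang, F. Liu, Y. Chen. LoRA-One: One-step full gradient could suffice for fine-tuning large language models, provably and efficiently. ICML, 2025.

[4] F. Zheng, A. Proutiere. Curvature-Guided LoRA: Matching full fine-tuning in function space. arXiv:2603.29824.

[5] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

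[6] D. Liu, F. Ghezelbash. Between gradient and natural gradient: A continuum of LoRA initializations. arXiv:2607.26247.

[7] T. Kim, E. Park. TaRA: Training-aware low-rank adaptation initialization. arXiv:2609.02639.

[8] W. Ye et al. Frozen cores need task signal: Fisher-whitened cross-covariance for low-resource LLM adaptation. arXiv:2609.00762.

[9] Y. Wen et al. NG-LoRA: Closed-form natural-gradient low-rank adaptation for large language models. arXiv:2612.31559.

[10] S. Shalev-Shwartz, A. Gonen, O. Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.

[11] P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. NeurIPS, 2014.

[12] K. Axiotis, M. Sviridenko. Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime. arXiv:2204.08274.

[13] P. Jain, R. Meka, I. Dhillon. Guaranteed rank minimization via singular value projection. NeurIPS, 2010.

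[14] W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. arXiv:1812.00404.

[15] T. Zhang. Critical-point characterization of rank-constrained optimization and global convergence of projected gradient descent. arXiv:2403.02704.

[16] N. Gillis, F. Glineur. Low-rank matrix approximation with weights or missing data is NP-hard. SIAM J. Matrix Anal. Appl., 2011.

[17] I. Razenshteyn, Z. Song, D. Woodruff. Weighted low rank approximations with provable guarantees. STOC, 2016.

[18] A. Bhaskara, A. Ruwanpathirana, M. Wijewardena. Additive error guarantees for weighted low rank approximation. ICML, 2021.

[19] D. Woodruff, T. Yasuda. Reweighted solutions for weighted low rank approximation. arXiv:2406.02431.

[20] T. Tong, C. Ma, Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. JMLR, 2021.

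[21] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. ICML, 2016.

[22] N. Shyamalkumar, K. Varadarajan. Efficient subspace approximation algorithms. SODA, 2007.

[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[24] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[25] T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math., 1965.

[26] I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC, 2016.

[27] P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. ICALP, 2017.

## A Additional notations

By (2) at $M=0$, the function $g$ is coercive on the closed set $\mathcal M_1$. We fix a minimizer $M_\star$ of $g$ on $\mathcal M_1$ and write $g_\star=g(M_\star)$. Differences of elements of $\mathcal M_1$ lie in $\mathcal M_2\subset\mathcal M_\tau$. Ties in SVDs are broken by a fixed measurable rule.

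## B Proofs of the upper bounds

### B.1 Proofs of Propositions 4.1 and 4.3

*Proof of Proposition 4.1.* Let $\Delta W\in\mathcal T(A_0,B_0)$ and $M=D_T^{1/2}U_T^\top\Delta WU_SD_S^{1/2}$. Then $M\in\mathcal M_1$ and $\mathcal U(M)=\Pi_T\Delta W\Pi_S$. By (1), $\mathcal L(\Delta W)-\mathcal L^\star=g(M)$. Hence $\mathcal E^\star\ge\inf_{\mathcal M_1}g$.

Conversely, let $M\in\mathcal M_1$ and $(A_0,B_0)=\operatorname{Split}(M)$. In layer $\ell$, the map $\mathcal U$ sends the first $r_\ell$ terms of the SVD to a matrix $B_0\Delta A$, and the other terms to a matrix $\Delta BA_0$. Thus $\mathcal U(M)\in\mathcal T(A_0,B_0)$ and $\mathcal E(A_0,B_0)\le g(M)$. ∎

*Proof of Proposition 4.3.* (i) Let $0<s<1$ and $Q=e_1e_3^\top+e_3e_1^\top\in\mathbb R^{3\times3}$. Consider the model $f(W;x_i)=\delta_i^\top Wh_i$ on six samples. For each sign, three samples have $\delta_i=(I\pm sQ)^{1/2}/\sqrt6$, and their $h_i$ are the columns of $\sqrt3(I\pm sQ)^{1/2}$. Both K-FAC factors equal $I$, while
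$$J^\top J=\tfrac12\sum_\pm(I\pm sQ)\otimes(I\pm sQ)=I+s^2Q\otimes Q.$$
With $S=I$ and $T=(1-s^2)I$, the instance is $\kappa$-regular for small $s$.

Choose the labels so that $\Delta W=\operatorname{Diag}(1,s^2/2,0)$ has zero loss. This matrix has rank two, so $\mathcal E^\star=0$. The whitened gradient is proportional to
$$\Delta W+s^2Q\Delta WQ=\operatorname{Diag}(1,s^2/2,s^2).$$
The rule of [4] therefore builds the adapters from $e_1$ and $e_3$. Every matrix in the resulting space $\mathcal T$ has a zero $(2,2)$ entry. Since $J$ is injective, $\mathcal E>0$.

(ii) By (1), $g(\bar M)=0$. Regularity gives $\frac12\|M-\bar M\|^2\le g(M)\le\frac\kappa2\|M-\bar M\|^2$ for all $M$. Hence
$$g([\bar M]_1)\le\tfrac\kappa2\|[\bar M]_1-\bar M\|^2\le\tfrac\kappa2\|M_\star-\bar M\|^2\le\kappa g_\star,$$
and Proposition 4.1 concludes. ∎

### B.2 Proof of Theorem 4.4

We need four lemmas. The first shows that nearby matrices have nearby factors in the coordinates of Algorithm 1.

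**Lemma B.1.** *Let $U,V$ have $k$ orthonormal columns, let $K$ be diagonal and positive definite, and let $M'$ have rank at most $k$. There are $L',R'$ with $L'K^{-1}R'^\top=M'$ and*
$$\|L'-UK\|^2+\|R'-VK\|^2\le4\|M'-UKV^\top\|^2.$$

*Proof.* Take an SVD $M'=U'\Sigma'V'^\top$ with $k$ columns, and set
$$P_0=\begin{pmatrix}U\\V\end{pmatrix}K^{1/2},\qquad P=\begin{pmatrix}U'\\V'\end{pmatrix}\Sigma'^{1/2}O.$$
By the polar decomposition, we can choose the orthogonal matrix $O$ so that $P^\top P_0$ is symmetric positive semidefinite. Let $L',R'$ be the two blocks of $PK^{1/2}$. Then $L'K^{-1}R'^\top=M'$. With $\Delta=P-P_0$, the left side of the claimed inequality is $\|\Delta K^{1/2}\|^2$.

Let $\Xi=(P+P_0)/2$, $Q=PP^\top$ and $Q_0=P_0P_0^\top$. Then $Q-Q_0=\Xi\Delta^\top+\Delta\Xi^\top$. The matrix $\Delta^\top\Xi$ is symmetric, and $\Xi^\top\Xi\succeq P_0^\top P_0/4=K/2$. Therefore
$$\|Q-Q_0\|^2=2\operatorname{tr}(\Xi^\top\Xi\,\Delta^\top\Delta)+2\operatorname{tr}\big((\Delta^\top\Xi)^2\big)\ge\|\Delta K^{1/2}\|^2.$$

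Let a bar denote conjugation by $\operatorname{Diag}(I,-I)$. The two blocks of $P$ have the same Gram matrix, so $\langle Q,\bar Q\rangle=0$. Likewise $\langle Q_0,\bar Q_0\rangle=0$. The off-diagonal blocks of $Q-Q_0$ are $M'-UKV^\top$ and its transpose, so
$$8\|M'-UKV^\top\|^2=\|(Q-Q_0)-(\bar Q-\bar Q_0)\|^2=2\|Q-Q_0\|^2+2\langle Q,\bar Q_0\rangle+2\langle Q_0,\bar Q\rangle.$$
The last two terms are inner products of positive semidefinite matrices, hence nonnegative. Combining the two displays proves the lemma. ∎

The second lemma analyzes the walk. It uses no property of $\Gamma$ other than $\|\Gamma\|\le1$.

**Lemma B.2.** *Let $M\in\mathcal M_1$ and $\|M-M_\star\|\le\rho$. With probability at least $20^{-t}$, the output $M'$ of $\operatorname{Walk}(M,\rho,\theta)$ satisfies*
$$\langle\Gamma(M'),M'-M_\star\rangle\le\theta.\tag{4}$$

*Proof.* We have $\|UKV^\top-M\|=\rho$, so $\|UKV^\top-M_\star\|\le2\rho$. Lemma B.1, applied in each block, gives block-diagonal $L_\star,R_\star$ with
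$$L_\star K^{-1}R_\star^\top=M_\star,\qquad\|L_\star-UK\|^2+\|R_\star-VK\|^2\le16\rho^2.$$
For a state $(L,R)$, put $E_L=L-L_\star$, $E_R=R-R_\star$ and $\Psi=\|E_L\|^2+\|E_R\|^2$. Initially $\Psi\le16\rho^2$.

**Step 1: one move.** Consider a state with $\Psi\le16\rho^2$ for which $M'=LK^{-1}R^\top$ violates (4), and write $\Gamma=\Gamma(M')$. We have
$$M'-M_\star=E_LK^{-1}R_\star^\top+LK^{-1}E_R^\top,$$
and hence
$$\theta<\langle\Gamma^\top E_LN^{-1},\,R_\star K^{-1}N\rangle+\langle\Gamma E_RN^{-1},\,LK^{-1}N\rangle.$$
Now $\|K^{-1}N\|_{\rm op}\le\sqrt\nu/\rho$ and $\|UN\|=\|VN\|=\sqrt\nu$. Also $\|R_\star-VK\|\le4\rho$ and $\|L-UK\|\le8\rho$. It follows that
$$\|R_\star K^{-1}N\|\le5\sqrt\nu,\qquad\|LK^{-1}N\|\le9\sqrt\nu.$$
Since $5^2+9^2<11^2$, the Cauchy–Schwarz inequality gives
$$\sigma:=\big(\|\Gamma^\top E_LN^{-1}\|^2+\|\Gamma E_RN^{-1}\|^2\big)^{1/2}\ge\frac\theta{11\sqrt\nu}.$$

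The next move changes $\Psi$ by $2s\xi+s^2\zeta$, where
$$\xi=\langle\Gamma^\top E_LN^{-1},\Omega\rangle+\langle\Gamma E_RN^{-1},\Omega'\rangle,\qquad\zeta=\|\Gamma\Omega N^{-1}\|^2+\|\Gamma^\top\Omega'N^{-1}\|^2.$$
Given the past, $\xi\sim\mathcal N(0,\sigma^2)$, so $\mathbb P(\xi\le-\sigma)>0.15$. Block $\ell$ of $\Omega$ and of $\Omega'$ has $k_\ell$ columns, so $\mathbb E\zeta=2\|\Gamma\|^2\le2$ and $\mathbb P(\zeta>40)\le0.05$. Thus, with probability at least $1/10$, the potential $\Psi$ decreases by at least
$$\frac{2s\theta}{11\sqrt\nu}-40s^2=\frac{\theta^2}{4840\,\nu}.$$

**Step 2: iteration.** Run the walk for $t$ moves, and let $\Psi_i$ be the potential after $i$ of them. Let $\mathcal A_i$ be the event that one of the states $0,\dots,i-1$ satisfies (4), or that $\Psi_i\le16\rho^2-i\theta^2/(4840\nu)$. The event $\mathcal A_0$ is certain, and Step 1 gives $\mathbb P(\mathcal A_{i+1}\mid\mathcal A_i)\ge1/10$.

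Since $t\theta^2/(4840\nu)>16\rho^2$ and $\Psi_t\ge0$, the event $\mathcal A_t$ forces one of the states $0,\dots,t-1$ to satisfy (4). The independent uniform index selects it with probability $1/t$. The success probability is at least $10^{-t}/t\ge20^{-t}$. ∎

The third lemma shows that a point satisfying (4) either has nearly optimal loss or lies within half the search radius.

**Lemma B.3.** *Let $g_\star\le b$ and $j<q$. If $M\in\mathcal M_1$ satisfies $g(M)>g_\star+\epsilon'b$ and $\|M-M_\star\|>\rho_j/2$, then $\langle\Gamma(M),M-M_\star\rangle>\theta_j$.*

*Proof.* Since $j<q$, we have $\kappa>1$ and $\rho_j^2>2\epsilon'b/(\kappa-1)$. Also $\rho_j^2\le8b$ and $\epsilon'\le1/4$. Hence
$$b\ \ge\ a_j\ \ge\ \epsilon'b\Big(1+\frac1{8(\kappa-1)}\Big)\ \ge\ \frac{\epsilon'b\,\kappa}{8(\kappa-1)}.\tag{5}$$

Write $H=M-M_\star$, $G=\nabla g(M)$ and $\hat G=[G]_\tau$. Set
$$a=g(M)-g_\star+\|H\|^2/4.$$
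By hypothesis $a>a_j$, so $g(M)\le b+a\le2ba/a_j$. Inequality (3) in the direction $-\hat G/\kappa$ gives
$$0\le g(M-\hat G/\kappa)\le g(M)-\|\hat G\|^2/(2\kappa).$$
Therefore
$$\|\hat G\|^2\le4\kappa b\,a/a_j.\tag{6}$$

In block $\ell$, we have $\|G_\ell-\hat G_\ell\|_{\rm op}\le\|\hat G_\ell\|/\sqrt{\tau k_\ell}$, and the nuclear norm of $H_\ell$ is at most $\sqrt{2k_\ell}\,\|H_\ell\|$. Summing over the blocks,
$$|\langle G-\hat G,H\rangle|\le\sqrt{2/\tau}\,\|\hat G\|\,\|H\|\le\frac{\|H\|^2}4+\frac{2\|\hat G\|^2}\tau\le\frac{\|H\|^2}4+\frac a2.$$
The last step uses (6) and $\tau\ge128(\kappa-1)/\epsilon'\ge16\kappa b/a_j$, which follows from (5).

Inequality (2) in the direction $-H$ gives $\langle G,H\rangle\ge a+\|H\|^2/4$. Thus $\langle\hat G,H\rangle\ge a/2>0$, and by (6),
$$\langle\Gamma(M),H\rangle\ge\frac{a}{2\|\hat G\|}\ge\frac{\sqrt{a\,a_j}}{4\sqrt{\kappa b}}>\theta_j.\qquad∎$$

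**Lemma B.4.** *Let $M\in\mathcal M_1$ and $g(M)\le b$. With probability at least $20^{-\bar t}$, the output $M'$ of $\operatorname{Trial}(M,b)$ satisfies $g(M')\le g_\star+\epsilon'b$. Moreover, $\bar t\le c\,\nu(\kappa-1)/\epsilon$ for a universal constant $c$.*

*Proof.* Call a point *good* if its value is at most $g_\star+\epsilon'b$. Apply (2) at the midpoint of $M$ and $M_\star$, in the directions $\pm(M-M_\star)/2$, and add the two inequalities. Since $g\ge0$,
$$\|M-M_\star\|^2\le4\big(g(M)+g_\star\big)\le8b=\rho_0^2.$$

Let $\mathcal C_j$ be the event that one of $M^{(0)},\dots,M^{(j)}$ is good, or that $\|M^{(j)}-M_\star\|\le\rho_j$. Then $\mathcal C_0$ is certain. Since $\rho_{j+1}=\rho_j/2$, Lemmas B.2 and B.3 give $\mathbb P(\mathcal C_{j+1}\mid\mathcal C_j)\ge20^{-t_j}$ for $j<q$. Hence $\mathbb P(\mathcal C_q)\ge20^{-\bar t}$.

The matrix $M^{(q+1)}$ minimizes over $\mathcal M_1$ the function
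$$M'\mapsto g(M^{(q)})+\langle\nabla g(M^{(q)}),M'-M^{(q)}\rangle+\tfrac\kappa2\|M'-M^{(q)}\|^2.$$
By (3), this function dominates $g$ on $\mathcal M_1$. Evaluating it at $M_\star$ and using (2),
$$g(M^{(q+1)})\le g_\star+\tfrac{\kappa-1}2\|M^{(q)}-M_\star\|^2.\tag{7}$$
If $\|M^{(q)}-M_\star\|\le\rho_q$, then $M^{(q+1)}$ is good by the definition of $q$. So the trial succeeds on $\mathcal C_q$.

It remains to bound $\bar t$, and we may assume $q\ge1$. Put $x_j=\rho_j^2/(16b)=4^{-j}/2$. Then
$$\frac{\rho_j^2}{\theta_j^2}=\frac{256\,\kappa\,x_j}{(\epsilon'+x_j)^2}\le\frac{1024\,\kappa}3\Big(\frac1{\epsilon'+x_j}-\frac1{\epsilon'+4x_j}\Big).$$
The right side telescopes because $4x_j=x_{j-1}$. Using $\epsilon'+x_{q-1}=a_{q-1}/b$ and (5),
$$\sum_{j<q}\frac{\rho_j^2}{\theta_j^2}\le\frac{8192}3\cdot\frac{\kappa-1}{\epsilon'}.$$
Rounding up the $t_j$ adds at most $q\le4^{q-1}<4(\kappa-1)/\epsilon'$ to $\bar t$. ∎

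*Proof of Theorem 4.4.* (i) Let $b_i=2^{-i}\mathcal L(0)$. We show that after $i$ rounds,
$$g(M)\le\max\{(1+\epsilon)g_\star,\,b_i\},$$
except with probability at most $i\beta/m$. This holds for $i=0$ because $\mathcal L^\star\ge0$.

A trial never increases the loss, so in the inductive step we may assume $g(M)\le b_i$. By Lemma B.4, with probability at least $1-\beta/m$, some trial of the round reaches a value at most $g_\star+\epsilon b_i/4$. If $b_i\le4g_\star$, this value is at most $(1+\epsilon)g_\star$. Otherwise it is at most $b_i/2=b_{i+1}$. Proposition 4.1 concludes.

(ii) A trial uses at most $2\bar t+3$ evaluations, and there are $m\lceil20^{\bar t}\log(2m/\beta)\rceil$ trials. The claim follows from Lemma B.4 and $\nu\le4\sum_\ell r_\ell^2$.

(iii) If $\kappa=1$, then $q=0$ and the first trial computes $M^{(1)}=[-F]_1$. By (7), $g(M^{(1)})=g_\star$. ∎

## C Proofs of the lower bounds

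### C.1 Proof of Theorem 4.6

We take square layers of sizes $d_\ell\ge2r_\ell$, with $S=T=I$ and $J$ the vectorization map. Then $k_\ell=2r_\ell$, and $\mathcal L$ can be any nonnegative differentiable convex function of $M$. The plan is to subtract a randomly placed bump from a quadratic.

For $a,b,\varrho>0$, let $u_0=a\varrho/(a+b)$ and
$$\psi_{a,b,\varrho}(u)=\begin{cases}\dfrac{ab\varrho^2}{2(a+b)}-\dfrac b2u^2,&0\le u\le u_0,\\[2mm]\dfrac a2\max(\varrho-u,0)^2,&u\ge u_0.\end{cases}$$
The function $H\mapsto-\psi_{a,b,\varrho}(\|H\|)$ is $C^1$ and vanishes for $\|H\|\ge\varrho$. Its Hessian is $bI$ for $\|H\|<u_0$. For $u_0<\|H\|<\varrho$, its eigenvalues are $-a$ and $a(\varrho-\|H\|)/\|H\|\in[0,b]$. Along every line, its curvature therefore lies in $[-a,b]$ except at finitely many points.

**Lemma C.1.** *Let $0<\varrho<\lambda$, $\omega^2=1-\varrho^2/\lambda^2$ and $h\ge4/\omega^2$. Let $P_\ell$ be independent uniformly random orthogonal projections of ranks $j_\ell\ge1$ in dimensions $d_\ell\ge hj_\ell$. Put $\bar\nu=\sum_\ell j_\ell^2$ and $P=\operatorname{Diag}(\sqrt{j_\ell/\bar\nu}\,P_\ell)$, so that $\|P\|=1$. There is a universal $c>0$ such that, for every fixed $H$,*
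$$\mathbb P(\|H-\lambda P\|\le\varrho)\le2\exp(-c\,\omega^2h\bar\nu).$$

*Proof.* The event is empty if $H=0$. Otherwise it implies
$$2\lambda\langle H,P\rangle\ge\|H\|^2+\lambda^2\omega^2\ge2\lambda\omega\|H\|.$$
It therefore suffices to bound $\mathbb P(\langle H,P\rangle\ge\omega)$ when $\|H\|=1$. Since $\mathbb EP_\ell=(j_\ell/d_\ell)I$, the mean of $\langle H,P\rangle$ is at most $\|\mathbb EP\|\le h^{-1/2}\le\omega/2$.

We use concentration on $SO(d)$ [24, Theorem 5.2.7]. It states that a centered function of a Haar rotation, $1$-Lipschitz in Frobenius distance, has sub-Gaussian norm $O(d^{-1/2})$. For a fixed projection $\Pi$, the map $O\mapsto\langle H_\ell,O\Pi O^\top\rangle$ is $2\|H_\ell\|$-Lipschitz. By independence, the squared sub-Gaussian norm of $\langle H,P-\mathbb EP\rangle$ is at most a constant times
$$\sum_\ell\frac{j_\ell}{\bar\nu}\cdot\frac{\|H_\ell\|^2}{d_\ell}\le\frac1{h\bar\nu}.$$
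The tail bound follows. ∎

**Lemma C.2.** *Let $\mathcal L_0$ be a strongly convex quadratic. Let $\mathcal L_P$ be a random convex $C^1$ loss that equals $\mathcal L_0$ outside a closed ball, and suppose that each fixed point lies in this ball with probability at most $\pi$. Then, with probability at least $1-(Q+1)\pi$, a black-box algorithm making at most $Q$ evaluations outputs $(A_0,B_0)$ with*
$$\min_{\mathcal T(A_0,B_0)}\mathcal L_P\ge\min_{\mathcal M_1}\mathcal L_0.$$

*Proof.* Fix the random seed and run the algorithm on $\mathcal L_0$, forcing an output after at most $Q$ evaluations. Let $\mathcal T\subset\mathcal M_1$ be the space defined by this output, and let $M_{\mathcal T}$ minimize $\mathcal L_0$ on $\mathcal T$. With probability at least $1-(Q+1)\pi$, the ball contains neither a queried point nor $M_{\mathcal T}$. The run on $\mathcal L_P$ is then identical. Moreover, $M_{\mathcal T}$ is a local minimizer of $\mathcal L_P$ on $\mathcal T$, hence a global one by convexity. ∎

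*Proof of Theorem 4.6 (i).* Set
$$\mu=\tfrac12\min(1,\kappa-1),\qquad h=\Big\lfloor\frac{\kappa-1}{200\,\epsilon}\Big\rfloor,\qquad d_\ell=hk_\ell.$$
We have $(\kappa-1)/\epsilon\ge\max(1,\kappa-1)/c_1$. For small $c_1$, it follows that $h\ge(\kappa-1)/(400\epsilon)$, that $h\ge\kappa+1$, and that $h$ exceeds any prescribed universal constant.

Take $P$ as in Lemma C.1 with $j_\ell=k_\ell$, and let $\Theta=\operatorname{Diag}(\sqrt{k_\ell/\nu}\,I_{d_\ell})$. Then $\|\Theta\|^2=h$ and $\langle\Theta,P\rangle=1$. For $M\in\mathcal M_1$, the bound $|\operatorname{tr}M_\ell|\le\sqrt{k_\ell}\|M_\ell\|$ and the Cauchy–Schwarz inequality give $|\langle\Theta,M\rangle|\le\|M\|$.

Let $\gamma=1+\mu+(\kappa-1-2\mu)/h\in[1,5/2]$, and define
$$\mathcal L_0(M)=\frac{1+\mu}2\|M\|^2+\frac{\kappa-1-2\mu}{2h}\langle\Theta,M\rangle^2-\gamma\langle\Theta,M\rangle+\frac{\gamma^2h}{2(\kappa-\mu)}+\frac\mu{16},$$
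$$\mathcal L_P(M)=\mathcal L_0(M)-\psi_{\mu,\mu,1/2}(\|M-P\|).$$
The Hessian of $\mathcal L_0$ has eigenvalues $1+\mu$ and $\kappa-\mu$, so $\mathcal L_P$ is $\kappa$-regular. The minimum of $\mathcal L_0$ and the maximum of the bump both equal $\mu/16$. Hence $0\le\min\mathcal L_P\le\mu/16$.

For $M\in\mathcal M_1$ and $z=\langle\Theta,M\rangle$, the first three terms of $\mathcal L_0$ sum to at least $\gamma z^2/2-\gamma z\ge-\gamma/2$, with equality at $M=P$. Thus
$$\min_{\mathcal M_1}\mathcal L_0=e+\frac\mu{16},\qquad\min_{\mathcal M_1}\mathcal L_P=e,\qquad e:=\frac{\gamma^2h}{2(\kappa-\mu)}-\frac\gamma2=\frac{\gamma(1+\mu)(h-1)}{2(\kappa-\mu)}.$$
Since $h\ge\kappa+1$, we have $e\ge\gamma/2\ge1/2$. Therefore $\frac{15}{16}e\le\mathcal E^\star\le e$, and $\mathcal L_P(0)=e+\gamma/2+\mu/16\le3\mathcal E^\star$.

Since $\kappa-\mu\ge\max(1,\kappa-1)$, we also have
$$\epsilon\,\mathcal E^\star\le\frac{25}8\cdot\frac{\epsilon h}{\kappa-\mu}\le\frac{25}8\cdot\frac{2\mu}{200}=\frac\mu{32}.$$
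An output as in Lemma C.2 thus has $\mathcal E\ge\mathcal E^\star+\mu/16>(1+\epsilon)\mathcal E^\star$.

Lemma C.1 with $\lambda=1$ and $\varrho=1/2$ gives $\pi\le2e^{-3ch\nu/4}$. Achieving the factor $1+\epsilon$ therefore requires $Q+1\ge\frac14e^{3ch\nu/4}$. This proves the claim for small enough $c_1$. ∎

*Proof of Theorem 4.6 (ii).* Choose $\kappa'\in(\alpha,\kappa)$ and $\sigma\in(0,1)$ with $\alpha(1+2\kappa\sigma)<\kappa'$. Set
$$a=\kappa'-1,\qquad b=\kappa-\kappa',\qquad\varrho=(a+b)/b,\qquad\lambda=\varrho+\sigma,$$
so that $u_0=\varrho-1$. Let $\omega$ be as in Lemma C.1 and $h=4/\omega^2$. All these numbers depend only on $\alpha$ and $\kappa$.

Let $j=\lfloor2r/h\rfloor$ and $d=2r+j$, and take $P$ as in Lemma C.1. Writing $H=I_d/\sqrt j-M$, define
$$\mathcal L_0(M)=\frac{\kappa'}2\|H\|^2,\qquad\mathcal L_P(M)=\mathcal L_0(M)-\psi_{a,b,\varrho}(\|H-\lambda P\|).$$
The loss $\mathcal L_P$ is $\kappa$-regular. The point $H=0$ lies outside the support of the bump, so it minimizes $\mathcal L_P$, with value $0$.

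The choice $H=P$ corresponds to a matrix $M$ of rank $2r$. Hence
$$\mathcal E^\star\le\frac{\kappa'}2-\frac{\kappa'-1}2(1-\sigma)^2\le\frac12+\kappa\sigma.$$
By the Eckart–Young theorem, $\min_{\mathcal M_1}\mathcal L_0=\kappa'/2>\alpha\mathcal E^\star$. Lemmas C.1 and C.2 show that achieving the factor $\alpha$ requires $Q+1\ge\frac14e^{4cj^2}$. ∎

### C.2 Proof of Proposition 4.7

*Proof.* Let a graph have $d$ vertices, adjacency matrix $G$ and independence number $\alpha$. The Motzkin–Straus theorem [25] states that $x^\top(I+G)x\ge(\sum_ix_i)^2/\alpha$ for all $x\ge0$. Define
$$w_{ij}=1+(\kappa-1)(I+G)_{ij},\qquad\Phi(M)=\sum_{i,j}w_{ij}(M-I)_{ij}^2.$$

**Step 1: rank one.** Let $M$ have rank at most one and trace $z$. Then $\|M\|^2\ge z^2$ and $M_{ij}^2+M_{ji}^2\ge2|M_{ii}M_{jj}|$. Applying Motzkin–Straus to $x_i=|M_{ii}|$ gives
$$\Phi(M)\ge\kappa d-2\kappa z+\Big(1+\frac{\kappa-1}\alpha\Big)z^2\ge\kappa d-\frac{\kappa^2\alpha}{\alpha+\kappa-1}=:\varphi(\alpha).$$
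Equality holds for a suitable multiple of $vv^\top$, where $v$ is the indicator of a maximum independent set.

**Step 2: rank two.** Add a row and a column of index $0$. Their weights are $1$, and their targets are zero except for a value $\Lambda>\sqrt{\kappa d}$ at $(0,0)$. Use one output $\sqrt{w_{ij}}M_{ij}$ per entry. This gives a $\kappa$-regular squared-loss instance, with rational data when $\sqrt\kappa$ and $\Lambda$ are rational.

By Proposition 4.1, $2\mathcal E^\star$ is the least weighted error at rank two, so $2\mathcal E^\star\le\varphi(\alpha)\le\kappa d$. Write a minimizer as $\begin{pmatrix}y&v^\top\\u&M\end{pmatrix}$. Then $y\ge\Lambda-\sqrt{\kappa d}$ and $\|u\|\|v\|\le\kappa d$. The Schur complement $M-uv^\top/y$ has rank at most one, so
$$\sqrt{\varphi(\alpha)}\le\sqrt{2\mathcal E^\star}+\frac{\kappa^{3/2}d}{\Lambda-\sqrt{\kappa d}}.$$
An integer $\Lambda$ with $O(d+\log\kappa)$ bits thus ensures $2\mathcal E^\star\ge\varphi(\alpha)-2^{-d}$. Given a $(1+\epsilon)$-optimal initialization, least squares computes in polynomial time
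$$2\mathcal E(A_0,B_0)\in\big[\varphi(\alpha)-2^{-d},\ \varphi(\alpha)+\epsilon\kappa d\big].\tag{8}$$

**Step 3: conclusion.** For (i), decrease $\kappa$ if necessary to the square of a rational number larger than $1$. Consecutive values of $\varphi$ differ by at least $\kappa^2(\kappa-1)/(d+\kappa)^2$. For $\epsilon=d^{-4}$ and large $d$, (8) determines $\alpha$, whose computation is NP-hard.

For (ii), we use Gap-ETH [26, 27] in its sparse form. It asserts that, for some $c>0$, no algorithm running in time $2^{cm}$ distinguishes satisfiable 3-CNF formulas with $m$ clauses from those in which at most $(1-c)m$ clauses can be satisfied. The standard reduction gives a graph with $d=3m$ vertices whose independence number is the largest number of simultaneously satisfiable clauses.

Take $\kappa$ to be a perfect square in $[d+1,4d]$. Then $|\varphi'|\ge\kappa/4$ on $[0,d]$, so (8) determines $\alpha$ to within $4\epsilon d+1$. For $\epsilon_0=c/50$ and large $m$, this separates the two cases. Since $\kappa\le12m$, an algorithm as in (ii) would contradict Gap-ETH. ∎

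## D Cross-entropy loss

Cross-entropy is not strongly convex, so (2) fails for it. The treatment in [4] replaces the loss by its quadratic expansion, assumes two Kronecker identities and bounds a distance between logits. The next result concerns the exact loss and the Kullback–Leibler alignment error. It holds for any $S,T$ satisfying (1), at the price of an additive error and a norm bound on the competitor.

**Corollary D.1.** *Suppose that $\nabla g$ is $\Lambda$-Lipschitz. Let $\varrho>0$, $\epsilon\in(0,1]$ and $\beta\in(0,1)$. With probability at least $1-\beta$, one can compute an initialization of ranks $r_1,\dots,r_p$ with*
$$\mathcal E(A_0,B_0)\le\min_{M\in\mathcal M_1,\ \|M\|\le\varrho}g(M)+\epsilon\,\mathcal L(0),$$
*using*
$$O\Big(\log\frac2\beta\Big)\exp\Big(O\Big(\frac{\Lambda\varrho^2}{\epsilon^2\mathcal L(0)}\sum_\ell r_\ell^2\Big)\Big)$$
*evaluations. For cross-entropy and for the squared loss, one can take $\Lambda=\|J\circ\mathcal U\|_{\rm op}^2$.*

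*Proof.* Let $\lambda=\epsilon\mathcal L(0)/\varrho^2$ and $\tilde g(M)=g(M)/\lambda+\|M\|^2/2$. This function is nonnegative and satisfies (2) and (3) with $\kappa=1+\Lambda/\lambda$. These are the only properties used in Lemma B.4.

Apply that lemma to $\tilde g$ with $M=0$ and $b=\mathcal L(0)/\lambda$. Let $M'$ be the best of $\lceil20^{\bar t}\log(2/\beta)\rceil$ trials. With probability at least $1-\beta$, every $M\in\mathcal M_1$ with $\|M\|\le\varrho$ satisfies
$$g(M')\le\lambda\tilde g(M')\le g(M)+\frac{\lambda\varrho^2}2+\frac\epsilon4\mathcal L(0)\le g(M)+\epsilon\,\mathcal L(0).$$
Return $\operatorname{Split}(M')$ and apply Proposition 4.1. The cost follows from $(\kappa-1)/\epsilon=\Lambda\varrho^2/(\epsilon^2\mathcal L(0))$. The last claim holds because both losses satisfy $\nabla^2\mathcal L_n\preceq I$. ∎
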